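# Randomly Initialized Projected Subgradient Method Recovers Subspaces of Unknown Codimension at the Threshold of Dual Principal Component Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust subspace recovery asks for a $d$-dimensional subspace of $\mathbb R^D$, given $N$ points on it mixed with $M$ outliers. When the codimension $c=D-d$ is unknown, Giampouras, Haeffele and Vidal proposed running the projected subgradient method (PSGM) for Dual Principal Component Pursuit (DPCP) from independent random points and taking the span of the limits. Their guarantee needs an angle condition on the starting points and a second condition that limits the drift of the runs. We remove both for Gaussian data, using a step-size rule with no tuning parameter.

First, for well-distributed deterministic data, the limits of any $c$ runs that get away from the subspace are almost surely a basis of its orthogonal complement. Second, for Gaussian data, a run gets away within $\lceil\log D\rceil$ steps, with probability close to one, once $N\ge C\sqrt{d(N+M)}$. In high relative dimension this needs a factor of order $d/c$ fewer inliers than the earlier guarantee, and tolerates that factor more outliers. The order is optimal for DPCP.

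## 1 Introduction

Let $\mathcal S\subset\mathbb R^D$ be a subspace of dimension $d\ge1$ and codimension $c=D-d\ge1$. In robust subspace recovery (RSR) one observes $n=N+M$ unlabeled nonzero points and must find $\mathcal S$. The points are the columns of an inlier matrix $X\in\mathbb R^{D\times N}$, which lie in $\mathcal S$, and the columns $o_j$ of an outlier matrix $O\in\mathbb R^{D\times M}$. We are mainly interested in high relative dimension, $d/D\approx1$.

**The DPCP approach.** Tsakiris and Vidal (2018) look for a normal vector of $\mathcal S$ by solving
$$
\min_{\|b\|=1} f(b),\qquad f(b)=\|X^\top b\|_1+\|O^\top b\|_1 .\tag{1}
$$
Zhu et al. (2018) proved that PSGM converges linearly to a normal vector when it starts far enough from $\mathcal S$.

**DPCP for known $c$.** One can optimize over $c$ orthonormal vectors from a spectral initialization (Zhu et al., 2019; Ding et al., 2021). The output has rank $c$ by construction, so $c$ must be supplied.

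**DPCP for unknown $c$.** Giampouras, Haeffele and Vidal (2022), abbreviated GHV, run PSGM from $c'\ge c$ independent uniform points. This can fail in two ways.

- A random start is at distance about $\sqrt{c/D}$ from $\mathcal S$. There the fluctuations of the subgradient can far exceed its useful part, so the run might stay near $\mathcal S$.
- The outliers move every run within $\mathcal S^\perp$, so the limits might all fall in a proper subspace.

The main theorem of GHV excludes each possibility by a hypothesis.

**Contributions.** We keep the iteration, the independent uniform starts, and the use of all the data at every step. Only the step-size rule changes.

1. For deterministic data satisfying a dimension-free condition, the limits of any $c$ runs that leave a neighborhood of $\mathcal S$ are almost surely a basis of $\mathcal S^\perp$ (Theorem 6). No drift condition is needed.
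2. Our main result (Theorem 10) concerns Gaussian data. With $\rho=\sqrt{dn}/N\le1/C$, the method recovers $\mathcal S^\perp$ with probability at least $1-c'(C\rho)^c-Ce^{-d/C}$. There is no angle condition and no logarithmic loss.
3. If $\rho\ge C$, $M\ge D$ and $c\le d/C$, then with high probability no normal vector is even a critical point of (1) (Proposition 12). Some change of step size is also necessary: on data covered by Theorem 6, slowly decaying geometric steps can need exponentially many runs (Proposition 13).

Throughout, $C$ denotes a positive absolute constant that may change between occurrences, and $\|\cdot\|$ is the Euclidean or operator norm.

## 2 Related work

**Robust subspace recovery.** Tyler's M-estimator does not need $d$. It succeeds under a stability condition when $N/d\ge M/c$ (Lerman and Zhang, 2026). Below this ratio the worst-case problem is Small Set Expansion hard (Hardt and Moitra, 2013).

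Lerman, Li, Maunu and Zhang (2025) prove that iteratively reweighted least squares converges from any initialization when $d$ is known. For a hyperplane their condition implies $Nc_{X,\min}\ge3\sqrt d\,M\eta_O$, in the notation of Section 3.

For Gaussian data with $d\ge D/2$, these guarantees compare as follows.

| Guarantee | Needs $d$ | Range covered |
|---|---|---|
| Lerman and Zhang (2026) | no | $M\le cN/d$ |
| Lerman et al. (2025), $c=1$ | yes | at best $M\lesssim N^2/d^2$ |
| GHV | no | at best $N\gtrsim d^2/c$ and $M\lesssim cN^2/d^2$ |
| Theorem 10 | no | $N\gtrsim d$ and $M\lesssim N^2/d$ |

Zhu et al. (2018) showed that the global minimizers of (1) are normal vectors for $M\lesssim N^2/(dD\log^2D)$ in a spherical model. Spectral initialization is a different route: for Gaussian data the sample covariance has an informative eigengap when $\rho$ is small. Our subject is what PSGM achieves without it. Our optimality claim concerns formulation (1), not all algorithms.

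**Random initialization.** Randomly initialized gradient methods have been analyzed for phase retrieval (Chen et al., 2019) and single-index models (Kovačević et al., 2026). We use the Gaussian conditioning method of Bolthausen (2014) and Bayati and Montanari (2011). Wu and Zhou (2024) and Chen, Shen and Xu (2026), among others, apply it over a growing number of steps from a random start.

Our addition is that the jump of the sign function keeps each iterate a constant distance from the span of the earlier ones. This makes a state evolution analysis unnecessary. Our uniform bound on subgradients uses VC theory and chaining, as in Bai, Jiang and Sun (2019).

**Implicit bias.** The observation that independent runs reveal the codimension is due to GHV. It is a familiar argument that the iterates of a subgradient method avoid a given null set (see, e.g., Josz and Lai, 2022), but this says nothing about the limit. Our argument for the limit adapts the classical fact that the sums $\sum_k\pm\beta^k$ form a null set for $\beta<1/2$ and an interval for $1/2\le\beta<1$.

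## 3 Dual Principal Component Pursuit and the projected subgradient iteration

Let $P$ and $Q$ be the orthogonal projectors onto $\mathcal S$ and $\mathcal S^\perp$. For a unit vector $b$, let $\theta(b)$ be its angle from $\mathcal S^\perp$, so that $\|Pb\|=\sin\theta$ and $\|Qb\|=\cos\theta$. With $\operatorname{sgn}0=0$, put
$$
g_X(b)=X\operatorname{sgn}(X^\top b),\quad g_O(b)=O\operatorname{sgn}(O^\top b),\quad g=g_X+g_O .
$$
The tangential part of $g$ is $h(b)=(I-bb^\top)g(b)=g(b)-f(b)b$. PSGM is the iteration
$$
b^{k+1}=\frac{b^k-\mu_kg(b^k)}{\|b^k-\mu_kg(b^k)\|},\tag{2}
$$
and we write $\theta_k=\theta(b^k)$.

Following Zhu et al. (2018), let $c_{X,\min}$ and $c_{X,\max}$ be the extreme values of $\|X^\top b\|_1/N$ over unit $b\in\mathcal S$. Let $c_{O,\max}$ be the maximum of $\|O^\top b\|_1/M$ over all unit $b$, and set
$$
N\eta_X=\max_{b\in\mathcal S,\ \|b\|=1}\|(I-bb^\top)g_X(b)\|,\qquad M\eta_O=\max_{\|b\|=1}\|(I-bb^\top)g_O(b)\| .
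$$
The *piecewise geometric rule* keeps $\mu_k=\mu_0$ for $K_0$ steps, and from then on multiplies it by $\beta<1$ once every $K_*$ steps. We quote the earlier result for comparison only.

**Theorem 1 (GHV, Theorem 7, informal).** *Use the piecewise geometric rule. Suppose that each of the $c'\ge c$ random starts satisfies*
$$
\cot\theta_0>\frac{N\eta_X+M\eta_O}{Nc_{X,\min}},\tag{3}
$$
*and that*
$$
\sqrt{c'}\,\kappa\,(\eta_O+c_{O,\max}-c_d)<1-C\sqrt{c'/D}-t/\sqrt D .\tag{4}
$$
*Here $c_d$ is the mean height of the unit hemisphere of $\mathbb R^d$, and $\kappa\ge M\mu_0\beta^{-K_0/K_*}$ is an explicit quantity. Then the limits span $\mathcal S^\perp$ with probability at least $1-2e^{-t^2/C}$.*

A uniform start has $\cot\theta_0$ of order $\sqrt{c/d}$. Thus (3) asks for relative fluctuations of that small order. We work with relative fluctuations of constant order.

For a unit vector $b\notin\mathcal S^\perp$, let $h_0(b)=(I-bb^\top)Pb/\|Pb\|$. This is the spherical gradient of $\|Pb\|$, and its norm is $\cos\theta(b)$. For $a,\varepsilon>0$, call the data **$(a,\varepsilon)$-regular** if
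$$
\|h(b)-a\,h_0(b)\|\le a\varepsilon\qquad\text{for all unit }b\notin\mathcal S^\perp .\tag{5}
$$
Since $g_X(b)=g_X(Pb/\|Pb\|)$, the triangle inequality gives (5) with $a=Nc_{X,\min}$ whenever
$$
\varepsilon\ge\frac{N\eta_X+M\eta_O+N(c_{X,\max}-c_{X,\min})}{Nc_{X,\min}} .
$$

## 4 Dual Principal Component Pursuit with unknown codimension

We describe steps by the angle through which they turn. For a unit vector $b$ with $h=h(b)\ne0$, and for $t\in[0,\pi/2]$, define
$$
\gamma(t)=b\cos t-\frac{h}{\|h\|}\sin t,\qquad \mu(t)=\frac{\sin t}{f(b)\sin t+\|h\|\cos t}.
$$
The function $\mu$ is increasing, and $b-\mu(t)g(b)$ is a positive multiple of $\gamma(t)$. So step (2) with size $\mu(t)$ moves $b$ to $\gamma(t)$.

> **Algorithm 1.** Perform $c'$ independent runs of (2), each from a uniform unit vector $b^0$. Let $K=\lceil\log D\rceil$, with the natural logarithm. At step $k$, the functions $\gamma$ and $\mu$ are those of $b^k$.
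>
> **Large steps** ($k<K$). Take $\mu_k=\mu(\pi/4)=1/(f(b^k)+\|h(b^k)\|)$.
>
> **Rounded line search** ($k\ge K$). Keep an unnormalized iterate $z^k$, starting from $z^K=b^K$.
> 1. Let $t_k$ be the smallest minimizer of $f(\gamma(t))$ on $[0,\pi/2]$.
> 2. Let $I_k=\|z^k\|\cdot[\mu(0.99\,t_k),\,\mu(t_k)]$, and choose $j\in\mathbb Z$ with $2^j\le|I_k|<2^{j+1}$.
> 3. Let $\lambda_k$ be the largest multiple of $2^j$ in $I_k$.
> 4. Set $z^{k+1}=z^k-\lambda_kg(z^k)$ and $b^{k+1}=z^{k+1}/\|z^{k+1}\|$. This is (2) with $\mu_k=\lambda_k/\|z^k\|$.
>
> If $h(b^k)=0$ or $t_k=0$, the step is zero.

The function $f\circ\gamma$ is concave between its $O(n)$ breakpoints. After sorting them, an iteration costs $O(nD+n\log n)$ operations. The rule uses none of $d$, $N$, $M$, $a$, $\varepsilon$.

### 4.1 Convergence of the iterates for deterministic data

**Assumption 1.** *The data are $(a,\varepsilon)$-regular with $\varepsilon\le1/2500$, and any $c$ or fewer of the vectors $Qo_j$ are linearly independent.*

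Assumption 1 is in force throughout this subsection, and probabilities refer to the starting points. We say that a run **escapes** if $\cos\theta_k\ge20\varepsilon$ for some $k<K$.

The first lemma disposes of degenerate iterates. It holds for all data.

**Lemma 2.** *The law of $b^K$ is absolutely continuous on the sphere. Almost surely, $h(b^k)\neq0$ for $k<K$, and no iterate lies in $\mathcal S^\perp$ or is orthogonal to a data point.*

The next lemma describes one step of each kind.

**Lemma 3.** *Let $b\notin\mathcal S^\perp$ be a unit vector and let $\theta=\theta(b)$.*

*(a) If $\cos\theta\ge20\varepsilon$, then $\|Q\gamma(\pi/4)\|\ge1/2$.*

*(b) If $\cos\theta\ge1/2$ and $t_*$ minimizes $f\circ\gamma$ on $[0,\pi/2]$, then $|t_*-\theta|\le16\varepsilon\theta$. Moreover, $\theta(\gamma(t))\le\theta/50$ for all $t\in[0.99t_*,t_*]$.*

Late step sizes are almost determined by the component of the iterate in $\mathcal S$. For $u\in\mathcal S\setminus\{0\}$, put $\ell=\|u\|/a$ and take the smallest power of two exceeding $0.004\ell$. Let $\mathcal L(u)$ be the set of its multiples in $[0.98\ell,1.01\ell]$. Then $|\mathcal L(u)|\le8$.

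**Lemma 4.** *Almost surely, if a run escapes, then $\theta_k\le\frac\pi3\,50^{-(k-K)}$ for $k\ge K$, and $\|z^k-z^*\|=O(50^{-k})$ for some $z^*\in\mathcal S^\perp\setminus\{0\}$. Moreover, $\lambda_k\in\mathcal L(Pz^k)$ for all large $k$.*

The number of possible continuations of a run therefore grows more slowly than its steps shrink. A covering argument turns this into the following statement.

**Lemma 5.** *Let $c\ge2$ and fix $w\in\mathcal S^\perp\setminus\{0\}$. The probability that a run escapes and has a limit orthogonal to $w$, or to some outlier, is zero.*

**Theorem 6.** *Under Assumption 1, the following hold almost surely. Every run that escapes converges to a unit normal vector of $\mathcal S$, with $\theta_k\le\frac\pi3 50^{-(k-K)}$ for $k\ge K$. The limits of any $c$ such runs form a basis of $\mathcal S^\perp$.*

*In particular, for every $c'\ge c$, the outputs of Algorithm 1 span exactly $\mathcal S^\perp$ with probability at least $1-c'\big(33\,\varepsilon\sqrt{D/c}\big)^c$.*

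**Remark.** Escape at $k=0$ is the analogue of (3), and nothing takes the place of (4). The price is that Assumption 1 asks for nearly isotropic inliers and for outliers in general position.

For $c\ge2$ and $M\ge1$, Lemma 5 also shows that the limits are almost surely not local minimizers of (1). Near such a limit, the restriction of $f$ to $\mathcal S^\perp$ is linear and positive. The diversity of the outputs thus comes from the dynamics.

### 4.2 Convergence of the iterates for Gaussian data

We now remove the factor $\sqrt{D/c}$. We use the haystack model (Lerman et al., 2015): the points are independent, the inliers are $\mathcal N(0,P/d)$, and the outliers are $\mathcal N(0,I/D)$. Recall that $\rho=\sqrt{dn}/N$.

**Lemma 7.** *Let $A\in\mathbb R^{r\times p}$ have i.i.d. rotation-invariant rows whose sub-Gaussian norm is at most an absolute constant, and let $m_1=\mathbb E|A_{11}|$. There is an absolute constant $C_1\ge3$ such that, with probability at least $1-e^{-p}$,*
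$$
\sup_{\|b\|=1}\|A^\top\operatorname{sgn}(Ab)-rm_1b\|\le C_1\sqrt{rp}.
$$

Set
$$
a=N\sqrt{\tfrac2{\pi d}},\qquad m=M\sqrt{\tfrac2{\pi D}},\qquad \varepsilon=\frac{2C_1\sqrt n}{a}=\sqrt{2\pi}\,C_1\rho .
$$
By Lemma 7, with probability at least $1-2e^{-d}$, all unit vectors $b\notin\mathcal S^\perp$ satisfy
$$
\Big\|g_X(b)-a\frac{Pb}{\|Pb\|}\Big\|\le\frac{a\varepsilon}2,\qquad\|g_O(b)-mb\|\le\frac{a\varepsilon}2 .\tag{6}
$$
This implies (5).

At a random start the useful part of $h$ has size about $a\sqrt{c/D}$, while the error has size about $a\varepsilon$. We must show that little of the error points along $\mathcal S^\perp$, although the iterates depend on the data. To do so we treat a run as a sequence of adaptive queries.

Let $A\in\mathbb R^{r\times p}$ be a standard Gaussian matrix independent of a $\sigma$-field $\mathcal F_{-1}$. For $k\ge0$, let $y_k,x_k\in\mathbb R^p$ be $\mathcal F_{k-1}$-measurable, with $\|y_k\|\le1$. Put $s_k=\operatorname{sgn}(Ay_k)$, and let $\mathcal F_k$ be generated by $\mathcal F_{k-1}$, $Ay_k$ and $A^\top s_k$. Write $U_k=\operatorname{span}(y_0,\dots,y_k)$ and $U_{-1}=\{0\}$.

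**Lemma 8.** *(a) On an extension of the probability space there are i.i.d. vectors $\psi_i\sim\mathcal N(0,I_p)$, independent of $\mathcal F_{-1}$, with the following property. For $\Psi_k=[\psi_0,\dots,\psi_k]$ and every $k$,*
$$
A^\top s_k\in\Psi_k\alpha_k+U_k\qquad\text{for some }\alpha_k\text{ with }\|\alpha_k\|\le\sqrt r .
$$

*(b) For each $\sigma\in(0,1/2]$ there is $C_\sigma$ such that the following holds. If $r\ge C_\sigma p$ and $k+1\le p/2$, then outside an event of probability $Ce^{-p/C}$,*
$$
\operatorname{dist}(y_k,U_{k-1})\ge\sigma\quad\Longrightarrow\quad\operatorname{dist}(A^\top s_k+x_k,\,U_k)\ge\frac{\sqrt{\sigma rp}}{100}.
$$

The square root of $\sigma$ in (b) is the key point. A new component of size $\sigma$ in the query randomizes a fraction of order $\sigma$ of the signs. After a large step, this produces a new component of order $\sqrt\sigma$ in the next query. A small constant $\sigma$ therefore sustains itself. This controls the term in $U_k$ in part (a) with no loss in the number of steps.

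**Lemma 9.** *If $d\ge D/2$ and $\rho\le1/C$, then a given run escapes with probability at least $1-3(32\varepsilon)^c-Ce^{-d/C}$.*

Combining this with Theorem 6 gives the main result.

**Theorem 10.** *There is an absolute constant $C$ such that the following holds in the haystack model. Let $1\le d<D$ and $c\le c'\le D$, and suppose that*
$$
\rho=\frac{\sqrt{d(N+M)}}{N}\le\frac1C .
$$
*With probability at least*
$$
1-c'(C\rho)^c-Ce^{-d/C}
$$
*over the data and the starting points, all $c'$ runs of Algorithm 1 converge to normal vectors of $\mathcal S$, with $\theta_k\le\frac\pi3 50^{-(k-K)}$ for $k\ge K$. Moreover, any $c$ of the limits form a basis of $\mathcal S^\perp$.*

No upper estimate of $c$ is needed. One can add runs until the rank of the limits stops increasing, which happens at run $c+1$. The failure probability is then at most $(2C\rho)^c+Ce^{-d/C}$.

To compare with Theorem 1, note that at a fixed unit $b\in\mathcal S$ the tangential parts of $g_X$ and $g_O$ are Gaussian, with norms about $\sqrt N$ and $\sqrt M$. The right side of (3) is therefore at least of order $\rho$. So (3) alone requires $\rho\lesssim\sqrt{c/d}$, which gives the GHV entry in the table of Section 2.

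Unit-norm data can be reduced to Theorem 10 without knowing any labels.

**Corollary 11.** *Let the points be independent, with inliers uniform on the unit sphere of $\mathcal S$ and outliers uniform on that of $\mathbb R^D$. Multiply each point by an independent copy of $\chi_D/\sqrt D$, and append $n$ independent $\mathcal N(0,I/D)$ points. Then Theorem 10 holds for the resulting data, with a larger constant $C$.*

## 5 Sharpness of the results

The condition on $\rho$ cannot be weakened by more than a constant factor in high relative dimension.

**Proposition 12.** *There is an absolute constant $C_2$ with the following property. In the haystack model, suppose that $c\le d/C_2$, $M\ge D$ and $\rho\ge C_2$. Then, with probability at least $1-Ce^{-d/C}$, no unit normal vector is a critical point of (1), and no run of Algorithm 1 converges to one.*

Theorem 6 fails for slowly decaying geometric steps.

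**Proposition 13.** *Let $c\ge2$ and $\varepsilon\le1/2500$. Let the inliers satisfy the first inequality of (6) for some $a>0$. Let the only outlier be $o=(a\varepsilon/2)w$, where $w\in\mathcal S^\perp$ is a unit vector. Then Assumption 1 holds.*

*However, under the piecewise geometric rule with $\mu_0\le1/(4a)$ and $3/4\le\beta<1$, a uniformly started run converges to a normal vector outside $w^\perp$ with probability at most $Ce^{-\varepsilon^2d/C}$.*

Such inliers exist by Lemma 7. For $c=d=D/2$ and fixed $\varepsilon$, this rule needs $e^{\Omega(D)}$ runs to span $\mathcal S^\perp$, whereas Algorithm 1 needs $c$.

## 6 Conclusions

With a few large steps followed by a rounded line search, randomly initialized PSGM recovers a subspace and its codimension from $c+1$ runs. For Gaussian data in high relative dimension, it does so down to the order of sample size at which normal vectors stop being critical points of DPCP.

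The results have some limits. The inliers are noiseless, and the constants are not optimized. The rank statement concerns exact limits and gives no lower bound on their smallest nonzero singular value. The term $(C\rho)^c$ tends to zero as $\rho\to0$ or $c\to\infty$, but it is only a small constant when both are fixed.

## A Appendix

We use the following standard facts. For (F1)–(F4) see Vershynin (2018, Chapters 4 and 7–9). Fact (F5) follows from Lemma 2.2 of Dasgupta and Gupta (2003).

- **(F1)** An $r\times p$ matrix with independent centered rows of bounded sub-Gaussian norm has operator norm at most $C(\sqrt r+\sqrt p+t)$, except with probability $2e^{-t^2}$. For a standard Gaussian matrix the bound is $\sqrt r+\sqrt p+t$, except with probability $e^{-t^2/2}$.
- **(F2)** Half-spaces and slabs in $\mathbb R^p$ have VC dimension $O(p)$. Hence, for every probability measure $\nu$ and every $\delta\in(0,1)$, the functions $x\mapsto\operatorname{sgn}(x^\top b)$ have a $\delta$-net in $L^2(\nu)$ of size $(C/\delta)^{Cp}$. Also, except with probability $e^{-p}$, the number of points of an i.i.d. sample of size $r$ in every slab is within $C\sqrt{rp}$ of its mean.
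- **(F3)** (Dudley's inequality.) Let $\mathcal T\subset\mathbb R^r$ lie in the centered ball of radius $R$ and have $\delta R$-nets of size $(C/\delta)^{Cp}$ for all $\delta\in(0,1)$. If $\xi$ is a Rademacher or standard Gaussian vector, then $\sup_{\tau\in\mathcal T}|\xi^\top\tau|$ has $L^p$ norm at most $CR\sqrt p$.
- **(F4)** (Matrix deviation inequality.) Let $\mathcal T$ lie in the centered ball of radius $R$. Let $A$ be a standard Gaussian matrix with $d$ rows and $\xi$ a standard Gaussian vector. Except with probability $2e^{-t^2}$,
$$\sup_{\tau\in\mathcal T}\big|\|A\tau\|-\sqrt d\|\tau\|\big|\le C\Big(\mathbb E\sup_{\tau\in\mathcal T}|\xi^\top\tau|+tR\Big).$$
- **(F5)** For a uniform unit vector $b$, $\ \mathbb P(\|Qb\|\le t)\le(t\sqrt{eD/c})^c$.

### A.1 Proof of Lemma 2

The map $g$ takes finitely many values. Discard the closed null set of unit vectors that are orthogonal to a data point or parallel to a nonzero value of $g$. Near any remaining $b$, the vector $g$ is constant, $h\ne0$, and $g^\top b=f(b)>0$.

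Use polar coordinates with pole $g/\|g\|$. A large step changes the polar angle from $\phi\in(0,\pi/2)$ to $\phi+\pi/4$ and fixes the other coordinates. It is therefore a local diffeomorphism. By induction, $b^0,\dots,b^K$ have absolutely continuous laws, which proves the claims for $k\le K$.

For $k\ge K$, the difference $z^k-z^K$ lies in the countable set $\Lambda$ of linear combinations of data points with dyadic rational coefficients. If $z^k$ lies in a given proper subspace, then $z^K$ lies in one of countably many translates of it. These meet the sphere in a null set. ∎

### A.2 Proof of Lemma 3

Write $b=\hat u\sin\theta+\hat v\cos\theta$ with unit vectors $\hat u\in\mathcal S$ and $\hat v\in\mathcal S^\perp$. By (5), $h\neq0$, and the unit vectors along $h$ and $h_0$ differ by at most $2\varepsilon/\cos\theta$. The arc defined by $h_0$ is $\gamma_0(t)=\hat u\sin(\theta-t)+\hat v\cos(\theta-t)$. Hence
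$$
\|\gamma(t)-\gamma_0(t)\|\le\frac{2\varepsilon}{\cos\theta}\sin t .\tag{7}
$$

(a) By (7), $\|Q\gamma(\pi/4)\|\ge\cos(\theta-\pi/4)-0.1>1/2$.

(b) The right side of (7) is now at most $4\varepsilon t$. The Lipschitz function $f(\cdot)/a-\|P\cdot\|$ has spherical gradient $h/a-h_0$ almost everywhere. By (5), it is $\varepsilon$-Lipschitz for the geodesic distance.

Let $\Delta=|t_*-\theta|\le\pi/2$. From $f(\gamma(t_*))\le f(\gamma(\theta))$ and (7),
$$
\tfrac2\pi\Delta-4\varepsilon(\theta+\Delta)\le\|P\gamma(t_*)\|\le\|P\gamma(\theta)\|+\varepsilon\Delta\le4\varepsilon\theta+\varepsilon\Delta .
$$
Thus $\Delta\le16\varepsilon\theta$.

For $t\in[0.99t_*,t_*]$ we get $|t-\theta|\le(0.01+16\varepsilon)\theta$. Also $\theta(\gamma(\theta))\le\frac\pi2\cdot4\varepsilon\theta\le7\varepsilon\theta$. The angle from $\mathcal S^\perp$ is 1-Lipschitz, so
$$\theta(\gamma(t))\le(0.01+23\varepsilon)\theta\le\theta/50 .\qquad∎$$

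### A.3 Proof of Lemma 4

Work on the almost sure event of Lemma 2. Since $1/2\ge20\varepsilon$, repeated use of Lemma 3(a) gives $\cos\theta_K\ge1/2$. Each later step turns through an angle in $[0.99t_k,t_k]$, so Lemma 3(b) gives the bound on $\theta_k$.

For $k\ge K$ we have $\|h(b^k)\|\ge a(1/2-\varepsilon)$. Hence $\mu_k\le\tan t_k/\|h(b^k)\|=O(50^{-k})$. The ratios $\|z^{k+1}\|/\|z^k\|$ are positive and equal to $1+O(\mu_k)$, so $\|z^k\|$ has a finite positive limit. It follows that $z^k$ converges at rate $O(50^{-k})$ to some $z^*\ne0$. This limit lies in $\mathcal S^\perp$ because $\theta_k\to0$.

Put $\ell_k=\|Pz^k\|/a=(1+o(1))\|z^k\|\theta_k/a$. The right endpoint of $I_k$ is $(1+o(1))\|z^k\|t_k/\|h(b^k)\|$. We know that
$$|t_k/\theta_k-1|\le16\varepsilon\qquad\text{and}\qquad\big|\|h(b^k)\|/a-1\big|\le\varepsilon+o(1).$$
So the right endpoint eventually lies in $[0.992\ell_k,1.008\ell_k]$. The ratio of the left endpoint to the right one tends to $0.99$.

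For large $k$, therefore, $I_k\subset[0.98\ell_k,1.01\ell_k]$ and $|I_k|\ge0.008\ell_k$. The power $2^j$ in Algorithm 1 then exceeds $0.004\ell_k$, and so $\lambda_k\in\mathcal L(Pz^k)$. ∎

### A.4 Proofs of Lemma 5 and Theorem 6

**Proof of Lemma 5.** Consider a run in the event in question that satisfies the conclusions of Lemmas 2 and 4. Let $J=\{j:o_j^\top z^*=0\}$. Since $z^*\in\mathcal S^\perp\setminus\{0\}$, Assumption 1 gives $|J|\le c-1$.

If $J\ne\emptyset$, let $L$ be the matrix with rows $(Qo_j)^\top$, $j\in J$. Otherwise let $L=w^\top$. In both cases $L=LQ$, $Lz^*=0$, and $L$ has full row rank $q=\max(|J|,1)\le c-1$.

There are integers $k_1\ge K$ and $B$, a vector $\zeta\in\Lambda$, and signs $(s_j)_{j\notin J}$ such that $z^{k_1}=z^K+\zeta$ and, for all $k\ge k_1$,
$$
\lambda_k\in\mathcal L(Pz^k),\qquad\|Lz^k\|\le B\,50^{-k},\qquad
\operatorname{sgn}(o_j^\top z^k)\ \begin{cases}=s_j,&j\notin J,\\ \in\{\pm1\},&j\in J.\end{cases}\tag{8}
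$$
There are countably many choices of $(J,k_1,B,\zeta,s)$. Fix one. By Lemma 2, it suffices to show that the unit vectors $z^K$ with these properties have uniform measure zero.

Fix also $u=Pz^K$, which determines $Pz^{k_1}$. The vector $g_X(z^k)$ depends only on $Pz^k$. By (8), once $Pz^k$ is given, the increment $z^{k+1}-z^k$ has at most $8\cdot2^{|J|}\le16^q$ possible values. Each of them determines $Pz^{k+1}$.

By induction, for $k\ge k_1$ the difference $z^k-z^K$ lies in a set of at most $16^{qk}$ points. This set depends only on $u$ and the fixed choice. By (8), $Lz^K$ then lies in a union of $16^{qk}$ balls of radius $B\,50^{-k}$ in $\mathbb R^q$. Their total volume is $O((16/50)^{qk})$, which tends to zero. So $Lz^K$ lies in a Lebesgue null set determined by $u$.

Under the uniform measure, given $u$ with $\|u\|<1$, the vector $Qz^K$ is uniform on a sphere of $\mathcal S^\perp$. Its image under $L$ has a density, because $q\le c-1$. Fubini's theorem completes the proof. ∎

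**Proof of Theorem 6.** Convergence is Lemma 4. For $c=1$ the statement about bases is immediate.

For $c\ge2$, fix $c$ of the runs and reveal them in order. Suppose that the first $i<c$ of them escape. Their limits are orthogonal to some nonzero $w\in\mathcal S^\perp$, which can be chosen as a function of those runs. The next run is independent of them. By Lemma 5, almost surely it either does not escape or has its limit outside $w^\perp$, and hence outside their span. Induction on $i$ and a finite union over sets of runs prove the claim.

Finally, by (F5), a run has $\cos\theta_0<20\varepsilon$ with probability at most $(33\varepsilon\sqrt{D/c})^c$. ∎

### A.5 Proof of Lemma 7

Let $Z$ be the supremum. By Markov's inequality it suffices to prove $\|Z\|_{L^p}\le C\sqrt{rp}$. By (F1), $\|A\|$ has $L^p$ norm at most $C(\sqrt r+\sqrt p)$. If $r<p$, the bound $Z\le\sqrt r\|A\|+rm_1$ is enough.

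Let $r\ge p$, and denote the rows by $A_j$. Rotation invariance gives $\mathbb E[A_j\operatorname{sgn}(A_j^\top b)]=m_1b$. By symmetrization, $\|Z\|_{L^p}\le2\|\sup_{\tau\in\mathcal T}|\xi^\top\tau|\|_{L^p}$, where $\xi$ is an independent Rademacher vector and
$$
\mathcal T=\big\{\big(\operatorname{sgn}(A_j^\top b)\,A_j^\top w\big)_{j\le r}:\ \|b\|=\|w\|=1\big\}.
$$
This set lies in the ball of radius $\|A\|$.

Take a $\delta$-net of the vectors $w$, of size $(3/\delta)^p$. For each net point with $Aw\neq0$, apply (F2) to the probability measure that gives $A_j$ mass proportional to $(A_j^\top w)^2$. If $Aw=0$, one point suffices. This yields a $2\delta\|A\|$-net of $\mathcal T$ of size $(C/\delta)^{Cp}$.

By (F3), conditionally on $A$, the supremum has $L^p$ norm at most $C\sqrt p\|A\|$. Integrating over $A$ finishes the proof. ∎

### A.6 Proof of Lemma 8

Write $\Pi_W$ for the projector onto a subspace $W$, and $\Pi_W^\perp=I-\Pi_W$. Let $R_k=\operatorname{span}(s_0,\dots,s_k)$ and $R_{-1}=\{0\}$. Let $\mathcal G_k$ be generated by $\mathcal F_{k-1}$ and $Ay_k$. Gaussian conditioning gives two statements.

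- Given $\mathcal F_{k-1}$, the block $\Pi^\perp_{R_{k-1}}A\,\Pi^\perp_{U_{k-1}}$ is standard Gaussian on $R_{k-1}^\perp\otimes U_{k-1}^\perp$, and the rest of $A$ is known.
- Given $\mathcal G_k$, the same holds with $U_k$ in place of $U_{k-1}$.

Both follow by induction. Each new observation reveals the projection of the remaining Gaussian block onto a subspace determined by the past, and the complementary projection is independent of it.

**(a)** Let $e_i$ be the unit vector along $\Pi^\perp_{R_{i-1}}s_i$, or zero if that vector vanishes. It is $\mathcal G_i$-measurable. Take new independent vectors $\omega_i\sim\mathcal N(0,I_p)$ and set
$$
\psi_i=\Pi^\perp_{U_i}A^\top e_i+\Pi_{U_i}\omega_i\quad\text{if }e_i\ne0,\qquad\psi_i=\omega_i\quad\text{otherwise}.
$$
Given $\mathcal G_i$ and $\omega_0,\dots,\omega_{i-1}$, the vector $\psi_i$ is standard Gaussian, while $\psi_0,\dots,\psi_{i-1}$ are known. So the $\psi_i$ are i.i.d. and independent of $\mathcal F_{-1}$.

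When $e_i\ne0$, we have $A^\top e_i-\psi_i\in U_i$. Since $s_k=\sum_{i\le k}(e_i^\top s_k)e_i$, the claim holds with $\alpha_k=(e_i^\top s_k)_{i\le k}$.

**(b)** Work on the $\mathcal F_{k-1}$-measurable event where the premise holds. Write $y_k=y'+\tau q$, where $y'\in U_{k-1}$, $q\perp U_{k-1}$ is a unit vector, and $\tau\ge\sigma$. Put $\Pi=\Pi_{R_{k-1}}$ and take a new independent $\omega\sim\mathcal N(0,I_r)$. Then
$$
Ay_k=Ay'+\tau(\phi+\zeta),\qquad\phi=(I-\Pi)Aq+\Pi\omega,\qquad\zeta=\Pi Aq-\Pi\omega .
$$
Given $\mathcal F_{k-1}$, the vector $Ay'$ is known and $\phi$ is standard Gaussian. For $C_\sigma$ large enough, each of the following four steps fails with probability at most $Ce^{-p/C}$.

*Step 1: the correction $\zeta$ is small.* For $i<k$ with $e_i\ne0$, we have $e_i^\top Aq=\psi_i^\top q$. By (F1), $\|\Pi Aq\|\le\|\Psi_k\|\le3\sqrt p$ and $\|\Pi\omega\|\le2\sqrt p$. So at most $25p$ coordinates satisfy $|\zeta_j|\ge1$.

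*Step 2: many coordinates are near zero.* For $\|y\|\le1$, the slab $\{x:|x^\top y|\le\sigma\}$ has Gaussian measure at least $0.48\sigma$. By the uniform bound in (F2), the $\mathcal F_{k-1}$-measurable set $E=\{j:|(Ay')_j|\le\sigma\}$ has at least $\sigma r/4$ elements.

*Step 3: $s_k$ is far from $R_{k-1}$.* Condition on $\mathcal F_{k-1}$, with $|E|\ge\sigma r/4$. Take a $(\sqrt{\sigma r}/50)$-net $\mathcal N$ of the ball of radius $\sqrt r$ in $R_{k-1}$, with $|\mathcal N|\le(150/\sqrt\sigma)^p$.

For $\bar s\in\mathcal N$, choose signs $\chi_j\in\{\pm1\}$ with $\chi_j\bar s_j\le0$. The events $\chi_j\phi_j\ge2$ are independent, and each has probability above $0.022$. By Chernoff's bound, at least $\sigma r/400$ of them occur with $j\in E$, except with probability $e^{-\sigma r/C}$. A union bound makes this true for all $\bar s\in\mathcal N$.

For such an index $j$ with $|\zeta_j|<1$, we have $\chi_j(Ay_k)_j>-\sigma+\tau\ge0$. So $(s_k)_j=\chi_j$, and $|(s_k)_j-\bar s_j|\ge1$. By Step 1,
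$$
\|s_k-\bar s\|^2\ge\frac{\sigma r}{400}-25p\ge\frac{\sigma r}{625}\qquad\text{for all }\bar s\in\mathcal N .
$$
Since $\Pi s_k$ is within $\sqrt{\sigma r}/50$ of $\mathcal N$, we obtain $\Delta:=\|(I-\Pi)s_k\|\ge\sqrt{\sigma r}/50$.

*Step 4: the response has a new Gaussian part.* Given $\mathcal G_k$, the vector $\Pi^\perp_{U_k}(A^\top s_k+x_k)$ is a known vector plus $\Delta$ times a standard Gaussian vector of dimension at least $p/2$. Shifting a centered ball does not increase its Gaussian measure. So the norm of this vector is at least $\Delta\sqrt p/2\ge\sqrt{\sigma rp}/100$, except with probability $e^{-p/C}$. ∎

### A.7 Proof of Lemma 9

Fix $\sigma=(8400\,C_1)^{-2}$. Take $\rho$ small enough that $\varepsilon\le\sigma/200$ and $1/(4\rho^2)\ge C_\sigma$. In particular $\varepsilon\le1/2500$. We may assume that $D$ exceeds a large absolute constant, since otherwise the claim is trivial.

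Write $b^0=G/\|G\|$ with $G$ standard Gaussian, and put
$$
V_k=\operatorname{span}(b^0,\dots,b^k),\qquad v_k=\|Qb^k\|,\qquad\bar v_k=\max\{\|Qy\|:y\in V_k,\ \|y\|\le1\}.
$$
By Lemma 2, almost surely
$$
\sqrt2\,b^{k+1}=b^k-h(b^k)/\|h(b^k)\|\qquad(k<K).\tag{9}
$$
In particular, $b^{k+1}$ is a function of $b^k$ and $g(b^k)$.

*Step 1: the good event.* Apply Lemma 8(a) with $A=\sqrt D\,O^\top$, $y_k=b^k$, and $\mathcal F_{-1}$ generated by $(X,G)$. This gives
$$
g_O(b^k)-mb^k=\xi_k+\Psi_k\alpha_k/\sqrt D,\qquad\xi_k\in V_k,\quad\|\alpha_k\|\le\sqrt M,\tag{10}
$$
where the $\psi_i$ are independent of $G$.

Next apply Lemma 8(b) to the larger class of points.

- If $M\ge N$, use the same setting with $x_k=\sqrt D\,g_X(b^k)$, and put $T=I$.
- If $M<N$, identify $\mathcal S$ with $\mathbb R^d$. Use $A=\sqrt d\,X^\top$, $y_k=Pb^k$, $x_k=\sqrt d\,Pg_O(b^k)$, and $\mathcal F_{-1}$ generated by $(O,G)$. Put $T=P$.

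In both cases $r\ge n/2\ge d/(2\rho^2)\ge C_\sigma p$. So, except with probability $CKe^{-d/C}$, for all $k<K$,
$$
\operatorname{dist}(Tb^k,TV_{k-1})\ge\sigma\ \Longrightarrow\ \operatorname{dist}(Tg(b^k),TV_k)\ge\frac{\sqrt{\sigma n/2}}{100}.\tag{11}
$$
Except with probability $Ce^{-d/C}$, we also have (6), $\|\Psi_{K-1}\|\le3\sqrt D$ and $\|G\|\le2\sqrt D$.

For independent standard Gaussian vectors $Y,Y'\in\mathbb R^c$,
$$
\mathbb P(\|Y\|\le t\|Y'\|)\le\mathbb E\,e^{\|Y'\|^2/4-\|Y\|^2/(4t^2)}=2^{c/2}\Big(1+\frac1{2t^2}\Big)^{-c/2}\le(2t)^c .
$$
Hence $\|QG\|\ge16\varepsilon2^{-i}\|Q\psi_i\|$ for all $i<K$, except with probability $2(32\varepsilon)^c$. By (F5), $v_0\ge\varepsilon/\sqrt D$ except with probability $(2\varepsilon)^c$. Using $\|G\|\le2\sqrt D$ and summing over $i\le k$, we get
$$
v_0\ge\frac{\varepsilon}{\sqrt D},\qquad\frac{\varepsilon\|Q\Psi_k\|}{\sqrt D}\le\frac{2^kv_0}4\quad(k<K).\tag{12}
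$$

All these events hold together with the probability stated in the lemma. Assume that they hold, and suppose for contradiction that $v_k<20\varepsilon$ for all $k<K$. By (5) and (6), for these $k$,
$$
\|h(b^k)\|\le21a\varepsilon=42C_1\sqrt n,\qquad f(b^k)-m\ge a(\sin\theta_k-\varepsilon)\ge0.9a .\tag{13}
$$

*Step 2: each iterate is far from the span of the earlier ones.* We have $\|Tb^0\|\ge1/2\ge\sigma$. If the premise of (11) holds at $k$, then (9), (11) and (13) give
$$
\operatorname{dist}(Tb^{k+1},TV_k)=\frac{\operatorname{dist}(Tg(b^k),TV_k)}{\sqrt2\,\|h(b^k)\|}\ge\frac{\sqrt\sigma}{8400\,C_1}=\sigma .
$$
By induction, and because $T$ is a contraction,
$$
\operatorname{dist}(b^{k+1},V_k)\ge\sigma\qquad(k<K).
$$
Let $q$ be the unit vector along $b^{k+1}-\Pi_{V_k}b^{k+1}$. Then $\|Qq\|\le(v_{k+1}+\bar v_k)/\sigma$, so
$$
\bar v_{k+1}\le\bar v_k+\|Qq\|\le\frac{v_{k+1}+2\bar v_k}{\sigma}.\tag{14}
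$$

*Step 3: the normal component grows.* In (10), $\|\xi_k\|\le a\varepsilon/2+3\sqrt M\le a\varepsilon$ and $\|\alpha_k\|\le a\varepsilon$. Therefore
$$
\|Q(g_O(b^k)-mb^k)\|\le a\varepsilon\big(\bar v_k+\|Q\Psi_k\|/\sqrt D\big).
$$
Since $Qg_X=0$, equation (9) gives
$$
\sqrt2\,\|h(b^k)\|\,Qb^{k+1}=\big(\|h(b^k)\|+f(b^k)-m\big)Qb^k-Q\big(g_O(b^k)-mb^k\big).
$$
With (12) and (13), this yields
$$
21\sqrt2\,\varepsilon\,v_{k+1}\ge0.9v_k-\varepsilon\bar v_k-2^kv_0/4 .\tag{15}
$$

We prove by induction that $v_k\ge50^kv_0$ and $\bar v_k\le2v_k/\sigma$. Both hold at $k=0$. If they hold at $k$, the right side of (15) is at least $(0.9-0.01-0.25)v_k$. Hence
$$
v_{k+1}\ge\frac{v_k}{50\varepsilon}\ge50v_k .
$$
It follows that $\bar v_k\le100\varepsilon v_{k+1}/\sigma\le v_{k+1}/2$. Then (14) gives $\bar v_{k+1}\le2v_{k+1}/\sigma$, which completes the induction.

Finally, $v_{K-1}\ge50^{K-1}\varepsilon/\sqrt D\ge20\varepsilon$ for $D\ge8$. This is the desired contradiction. ∎

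### A.8 Proofs of Theorem 10 and Corollary 11

**Proof of Theorem 10.** The vectors $Qo_j$ are almost surely in general position. For small $\rho$, Assumption 1 therefore holds on the event (6), which has probability at least $1-2e^{-d}$. By Theorem 6, applied conditionally on the data, it remains to bound the probability that some run does not escape.

If $d\ge D/2$, use Lemma 9 and a union bound. The factor $c'\le2d$ is absorbed in the term $Ce^{-d/C}$.

If $d<D/2$, then $D/c<2$. By (F5), each run escapes at $k=0$ except with probability $(47\varepsilon)^c$.

Since $\varepsilon=\sqrt{2\pi}\,C_1\rho$, both cases give the stated bound. ∎

**Proof of Corollary 11.** The new data consist of $2n$ points. The outliers are exactly $\mathcal N(0,I/D)$, and there are at least as many of them as inliers. In this case the proof of Theorem 10 uses only two properties of the inliers: their independence from the outliers and the starting points, and the bound (6).

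The rescaled inliers, multiplied by $\sqrt d$, are rotation invariant in $\mathcal S$ and have coordinates of variance one. The moment $\mathbb E(\chi_p^2/p)^k=\prod_{i<k}(1+2i/p)$ is nonincreasing in $p$. So the even moments of these coordinates are at most those of a standard Gaussian.

Hence Lemma 7 applies, and Hölder's inequality gives $m_1\ge1/\sqrt3$. Thus (6) holds with $a=m_1N/\sqrt d$ and $\varepsilon=2C_1\sqrt{2n}/a\le C\rho$. The rest of the proof is unchanged. ∎

### A.9 Proofs of Propositions 12 and 13

**Proof of Proposition 12.** Take $C_2$ large. If $N>M$, then $\rho\ge C_2$ gives $N\le2d/C_2^2<M$, which is impossible. So $N\le M$, and $N\le\sqrt{2dM}/C_2$. By (F1), except with probability $Ce^{-d/C}$,
$$
\max_{\|\xi\|_\infty\le1}\|X\xi\|+\sqrt c\,\|O\|\le\frac N{\sqrt d}+2\sqrt N+3\sqrt{\frac{cM}D}\le\frac{\sqrt M}{20}.\tag{16}
$$

Let $\Sigma=\{\operatorname{sgn}(O^\top b):b\in\mathcal S^\perp\setminus\{0\}\}$. This set depends only on $QO$, which is independent of $PO$. Almost surely, each $s\in\Sigma$ has fewer than $c$ zero entries, so $\|s\|^2\ge0.9M$. By (F2) and (F3), the Gaussian width of $\Sigma$ is at most $C\sqrt{cM}$.

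Apply (F4) to $\sqrt D\,PO$ with $t=\sqrt{d/C_2}$. Except with probability $Ce^{-d/C}$, we get $\|POs\|\ge\sqrt M/2$ for all $s\in\Sigma$.

Let $b_*$ be a unit normal vector and $s=\operatorname{sgn}(O^\top b_*)$. By (16), every subgradient of $f$ at or near $b_*$ is within $\sqrt M/20$ of $Os$. It therefore has a nonzero component in $\mathcal S$ and is not a multiple of $b_*$. So $b_*$ is not critical.

Moreover, on a small neighborhood of $b_*$, all tangential subgradients are within $\sqrt M/10$ of the vector $(I-b_*b_*^\top)Os$, whose norm is at least $\sqrt M/2$. Hence there is $t_0>0$ such that $f\circ\gamma$ strictly decreases on $[0,t_0]$ for every $b$ close enough to $b_*$. A line-search step from such a point turns through at least $0.99t_0$. So no run converges to $b_*$. ∎

**Proof of Proposition 13.** Assumption 1 holds because $\|g_O\|\le a\varepsilon/2$ and $Qo\ne0$.

Write the run as $z^{k+1}=z^k-\lambda_kg(z^k)$, with $z^0=b^0$ and $\lambda_k=\mu_k\|z^k\|$. Since $\|g\|\le4a/3$, we have $\|z^{k+1}\|\ge\frac23\|z^k\|$. Together with $\mu_{k+1}\ge\frac34\mu_k$, this gives $\lambda_{k+1}\ge\lambda_k/2$. Hence $\lambda_k\le\sum_{j>k}\lambda_j$.

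The $\mu_k$ are summable, so $z^k\to z^*\ne0$. If $z^*\in\mathcal S^\perp$, then $\sum_k\lambda_k\ge\|Pb^0\|/(2a)$.

Suppose in addition that $|w^\top b^0|\le\varepsilon\|Pb^0\|/4$. The numbers $y_k=w^\top z^k$ satisfy
$$
y_{k+1}=y_k-\lambda_k\|o\|\operatorname{sgn}y_k,\qquad|y_0|\le\|o\|\sum_{j\ge0}\lambda_j .
$$
Since $|y_{k+1}|\le\max(|y_k|-\lambda_k\|o\|,\ \lambda_k\|o\|)$, induction gives $|y_k|\le\|o\|\sum_{j\ge k}\lambda_j$. This tends to zero, so $w^\top z^*=0$.

A normal limit outside $w^\perp$ therefore requires $|w^\top G|>\varepsilon\|PG\|/4$, where $b^0=G/\|G\|$ with $G$ standard Gaussian. This event has probability at most $Ce^{-\varepsilon^2d/C}$. ∎
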